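\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vzero}{\bm{0}}
\newcommand{\I}{\bm{I}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Lower Complexity Bound\\ for Proximal Finite-Sum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

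\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the lower bound of Xie, Luo and Zhang for minimizing an average of $n$ smooth, strongly convex functions with component gradient and proximal oracles. Their theorem says that, for condition number $\kappa\ge n/2+1$, reducing the objective gap from $\Delta$ to $\eps$ takes $\Omega((n+\sqrt{\kappa n})\log(\Delta/\eps))$ queries, already in dimension $O(\sqrt{\kappa/n}\log(\Delta/\eps))$. We place every second link of the classical chain in the component that is sampled least often. Progress is then limited by the number of calls to this one component, and Jensen's inequality finishes the proof. No stopping times, concentration inequalities or matrix inverses are needed. For independent sampling, the same instance also removes the restriction on $\kappa$.
\end{abstract}

\section{Introduction}

The subject of this paper is the finite-sum problem
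\begin{equation}\label{prob}
 \min_{\vx\in\R^d} f(\vx)\triangleq\frac1n\sum_{i=1}^n f_i(\vx),
\end{equation}
in which $n\ge2$ and every $f_i$ is $L$-smooth and $\mu$-strongly convex. Write $\kappa=L/\mu$, let $\vx^*$ be the minimizer, and let $\Delta=f(\vx_0)-f(\vx^*)$ be the gap at the starting point. An algorithm sees the components through the Proximal Incremental First-order Oracle (PIFO),
\[
 h_f(\vx,i,\gamma)\triangleq\big[f_i(\vx),\,\nabla f_i(\vx),\,\prox^\gamma_{f_i}(\vx)\big],
 \qquad
 \prox^\gamma_{f_i}(\vx)=\argmin_{\vu}\Big\{f_i(\vu)+\frac1{2\gamma}\norm{\vu-\vx}^2\Big\},
\]
where $\gamma>0$. Its task is to bring the expected gap below $\eps$.

Accelerated variance reduction solves Problem~(\ref{prob}) with $O((n+\sqrt{\kappa n})\log(1/\eps))$ queries. Point-SAGA \citep{defazio} does so with proximal steps, and Katyusha \citep{katyusha} with gradients alone.

For gradient oracles, lower bounds were proved by \citet{agarwal}, \citet{lan} and \citet{zhang}. Each gives every component its own copy of the chain quadratic of \citet{nesterov}. Such instances are easy for PIFO algorithms, since one proximal step can cross a whole chain. \citet{woodworth} split each chain between two components and so cover proximal oracles, even for arbitrary randomized algorithms. Their bound is $\Omega(n+\sqrt{\kappa n}\log(\frac{\Delta}{\eps}\sqrt{n/\kappa}))$, and their dimension is polynomial in $1/\eps$.

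\citet[Theorem 3.1]{xie} proved the bound $\Omega((n+\sqrt{\kappa n})\log(\Delta/\eps))$ for span algorithms with a fixed sampling distribution, in dimension only $O(\sqrt{\kappa/n}\log(\Delta/\eps))$. They deal out the links of a single chain cyclically to the $n$ components. The time to advance along the chain is then a sum of geometric variables with unequal parameters, whose lower tail takes an appendix to estimate. The later treatment by \citet{han} keeps both the cyclic assignment and this tail estimate.

We show that the difficulty disappears when the links are assigned differently. We keep the average function of \citet{xie}, give all even links to the least likely component, and share the odd links among the others. After $t$ queries, the number of nonzero coordinates is at most twice the number of calls to the rare component, so its mean is at most $2t/n$. The error is bounded below by a convex function of this number, so the mean is all we need. Table~\ref{tab} compares the two proofs. Ours uses no result from the cited papers.

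The individual tools are known. The odd--even splitting of a chain appears in \citet{arjevani}, \citet{woodworth} and \citet{scaman}. Bounding the error by the tail of a geometric minimizer is the argument of \citet{nesterov}. For separable instances, convexity in the query counts is used by \citet{agarwal} and \citet{zhang}, and the binomial generating function by \citet{lan} and \citet{hannah}. Our contribution is to put one half of the chain on a single rare component, which lets these tools prove the proximal theorem with its small dimension and with no loss inside the logarithm.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{0.19\textwidth}|p{0.41\textwidth}|p{0.29\textwidth}|}
\hline
Step & \citet{xie} & This paper\\ \hline
Assigning the links & Cyclically, in order of sampling probability & By parity\\ \hline
Proximal oracle & Matrix inversion formula (Appendix A) & Separability (Lemma~\ref{lem:support})\\ \hline
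Objective gap & Two tridiagonal systems (Appendix C) & Completing squares (Proposition~\ref{prop:gap})\\ \hline
Probability & Stopping times, comparison of geometric sums, Chebyshev's inequality (Section 2, Appendix B) & Jensen's inequality\\ \hline
\end{tabular}
\caption{The steps of the original proof and their replacements.}\label{tab}
\end{table}

\section{An Analysis Framework with One Rare Component}\label{sec:frame}

All our functions are quadratic, so being $L$-smooth and $\mu$-strongly convex means $\mu\I\preceq\nabla^2f_i\preceq L\I$. The class of algorithms is that of \citet[Definition 2.4]{xie}.

\begin{defn}\label{def:alg}
A PIFO algorithm has a fixed probability vector $(p_1,\dots,p_n)$ and draws indices $i_1,i_2,\dots$ with $\mathbb{P}(i_t=j)=p_j$. Its iterates satisfy $\vx_t\in\gM_t$, where $\gM_0=\spn\{\vx_0\}$ and
\[
 \gM_t=\gM_{t-1}+\spn\big\{\nabla f_{i_t}(\vx_{t-1}),\ \prox^{\gamma_t}_{f_{i_t}}(\vx_{t-1})\big\}
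\]
for some $\gamma_t>0$.
\end{defn}

As in that paper, we normalize $\vx_0=\vzero$.\footnote{A nonzero starting point costs one more dimension. Choose orthonormal coordinates $(z,x_1,\dots,x_d)$ with $\vx_0$ on the positive $z$-axis, and add $\frac\mu2(z-\norm{\vx_0})^2$ to every component. The proof then applies unchanged to $(x_1,\dots,x_d)$.} We label the components so that $p_1\le1/n$. The number of calls to $f_1$ then satisfies
\begin{equation}\label{eq:N}
 N_t\triangleq\#\{1\le\tau\le t: i_\tau=1\},\qquad \E N_t\le t/n .
\end{equation}

Given $s,a>0$ and a dimension $d$, define the \emph{links} $\ell_0,\dots,\ell_d:\R^d\to\R$ by
\[
 \ell_0(\vx)=-2(s+1)a\,x_1,\qquad
 \ell_j(\vx)=s(s+1)(x_j-x_{j+1})^2\quad(1\le j<d),\qquad
 \ell_d(\vx)=s\,x_d^2 .
\]
The components are
\begin{equation}\label{eq:comp}
 f_1(\vx)=\frac\mu2\Big(\norm{\vx}^2+n\sum_{j\text{ even}}\ell_j(\vx)\Big),\qquad
 f_i(\vx)=\frac\mu2\Big(\norm{\vx}^2+\frac n{n-1}\sum_{j\text{ odd}}\ell_j(\vx)\Big)\quad(i\ge2),
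\end{equation}
so that $f(\vx)=\frac\mu2\big(\norm{\vx}^2+\sum_{j=0}^d\ell_j(\vx)\big)$.

\begin{prop}\label{prop:smooth}
Every component satisfies $\mu\I\preceq\nabla^2f_i\preceq\mu\big(1+2ns(s+1)\big)\I$.
\end{prop}

\begin{proof}
The Hessian of each link has its eigenvalues in $[0,4s(s+1)]$, and links of the same parity involve disjoint sets of coordinates.
\end{proof}

For $k\ge0$ let $\gF_k=\{\vx\in\R^d: x_j=0\text{ for all }j>k\}$. Thus $\gF_0=\{\vzero\}$, and $\gF_k=\R^d$ for $k\ge d$. The next lemma says that the calls to $f_1$ control all progress.

\begin{lemma}\label{lem:support}
For every $t\ge0$ we have $\vx_t\in\gM_t\subseteq\gF_{2N_t}$.
\end{lemma}

\begin{proof}
We first show that \emph{if $f_i$ does not contain $\ell_k$, then $\nabla f_i$ and $\prox^\gamma_{f_i}$ map $\gF_k$ into itself.} This is trivial for $k\ge d$. For $k<d$, write $\vx=(\vy,\vz)\in\R^k\times\R^{d-k}$. The links $\ell_j$ with $j<k$ depend only on $\vy$, and those with $j>k$ are nonnegative quadratic forms in $\vz$. Hence $f_i(\vx)=g(\vy)+Q(\vz)$ with $Q$ a nonnegative quadratic form. The gradient and the proximal map act separately on $\vy$ and $\vz$, and $\nabla Q(\vzero)=\prox^\gamma_Q(\vzero)=\vzero$, as required.

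Now induct on $t$, starting from $\gM_0=\gF_0$. If $i_t\ne1$, then $f_{i_t}$ has no even link, and we apply the claim with $k=2N_{t-1}$. If $i_t=1$, then $f_{i_t}$ has no odd link, and we apply it with $k=2N_{t-1}+1$. In both cases $\gM_{t-1}\subseteq\gF_k$, so $\gM_t\subseteq\gF_k\subseteq\gF_{2N_t}$.
\end{proof}

\section{Main Results}

We first state the theorem of \citet{xie}, with explicit constants.

\begin{thm}\label{thm:main}
Let $n\ge2$, $L>\mu>0$ and $0<\eps\le\Delta/9$, and suppose that $\kappa\ge n/2+1$. For every PIFO algorithm there are a dimension $d\le(1+\sqrt{\kappa/n})\log(\Delta/\eps)$ and $L$-smooth, $\mu$-strongly convex functions $f_1,\dots,f_n:\R^d\to\R$ with $f(\vx_0)-f(\vx^*)=\Delta$, such that
\[
 \E f(\vx_t)-f(\vx^*)<\eps
 \quad\Longrightarrow\quad
 t>\frac1{120}\big(n+\sqrt{\kappa n}\big)\log\frac\Delta\eps .
\]
\end{thm}

\begin{remark}
This contains Theorem 3.1 of \citet{xie}. Their condition $\eps/\Delta\le0.00327$ implies ours, and $\kappa\ge n/2$ gives $d=O(\sqrt{\kappa/n}\log(\Delta/\eps))$. They also use $n\ge2$ (see their Proposition 4.2). It is necessary, because for $n=1$ a single proximal step with large $\gamma$ reaches any accuracy.
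\end{remark}

The original proof uses independence of the indices, which Theorem~\ref{thm:main} does not need. With independence, the condition on $\kappa$ can be dropped.

\begin{thm}\label{thm:all}
If $i_1,i_2,\dots$ are independent, then the conclusion of Theorem~\ref{thm:main} holds for every $\kappa>1$, with $1/40$ in place of $1/120$.
\end{thm}

\begin{remark}
For $\kappa\ll n$, a variant of SVRG beats the rate $n\log(1/\eps)$ \citep{hannah}. This is consistent with Theorem~\ref{thm:all}, since the full-gradient passes of SVRG are not independent draws.
\end{remark}

\section{Construction and Proof of the Main Theorems}

\subsection{The Hard Instance}

\begin{defn}\label{def:inst}
Put $\Lambda=\log(\Delta/\eps)$. The hard instance is (\ref{eq:comp}), with $s,a>0$ and $d$ given by
\[
 1+2ns(s+1)=\kappa,\qquad \frac\mu2(s+1)a^2=\Delta,\qquad d=\Big\lceil\frac{(s+1)\Lambda}2\Big\rceil .
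\]
We write $q=s/(s+1)$.
\end{defn}

Up to the order of the coordinates and the choice of $d$, the average $f$ is the function $F_{\mathrm{SC}}$ of \citet{xie}. By Proposition~\ref{prop:smooth}, each $f_i$ is $L$-smooth and $\mu$-strongly convex. From $2ns^2\le\kappa\le2n(s+1)^2$ and $\Lambda>2$ we get
\begin{equation}\label{eq:size}
 d\le(s+1)\Lambda\le\big(1+\sqrt{\kappa/n}\big)\Lambda,
 \qquad
 n+\sqrt{\kappa n}\le\tfrac52\,n(s+1).
\end{equation}

\begin{prop}\label{prop:gap}
We have $f(\vzero)-f(\vx^*)=\Delta$. Moreover, for all $k\ge0$ and $\vx\in\gF_k$,
\[
 f(\vx)-f(\vx^*)\ge\frac\Delta2\big(q^{2k}-q^{2d}\big).
\]
\end{prop}

\begin{proof}
For $1\le j<d$, expanding the square gives
\[
 \big((s+1)x_{j+1}-sx_j\big)^2=\ell_j(\vx)+(s+1)x_{j+1}^2-sx_j^2 .
\]
The right-hand sides sum to $\sum_{j=1}^d\ell_j(\vx)+\norm{\vx}^2-(s+1)x_1^2$. Therefore
\[
 f(\vx)+\Delta=\frac\mu2\Big[(s+1)(x_1-a)^2+\sum_{j=1}^{d-1}\big((s+1)x_{j+1}-sx_j\big)^2\Big].
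\]
All the squares vanish at $x_j^*=aq^{j-1}$, so $f(\vx^*)=-\Delta$, while $f(\vzero)=0$.

The inequality is trivial for $k\ge d$. For $k<d$, strong convexity and $\mu a^2/2=(1-q)\Delta$ give
\[
 f(\vx)-f(\vx^*)\ge\frac\mu2\norm{\vx-\vx^*}^2
 \ge\frac{\mu a^2}2\sum_{j=k}^{d-1}q^{2j}
 =\Delta\,\frac{q^{2k}-q^{2d}}{1+q}
 \ge\frac\Delta2\big(q^{2k}-q^{2d}\big).\qedhere
\]
\end{proof}

\subsection{The Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the bound on $t$ remains. The inequality $1+u\le e^u$ gives $e^{-1/s}\le q\le e^{-1/(s+1)}$, and in particular $q^{2d}\le\eps/\Delta$. Suppose that $\E f(\vx_t)-f(\vx^*)<\eps$. By Lemma~\ref{lem:support} we may apply Proposition~\ref{prop:gap} to $\vx_t$ with $k=2N_t$. Taking expectations and using $\eps/\Delta\le1/9$, we obtain
\begin{equation}\label{eq:key}
 \E\,q^{4N_t}<\frac{3\eps}\Delta\le\sqrt{\frac\eps\Delta}=e^{-\Lambda/2}.
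\end{equation}
On the other hand, Jensen's inequality and (\ref{eq:N}) give
\[
 \E\,q^{4N_t}\ge q^{4t/n}\ge e^{-4t/(ns)} .
\]
Hence $t>ns\Lambda/8$. Finally, $\kappa\ge n/2+1$ means $s(s+1)\ge1/4$, so $s\ge1/5$ and $s+1\le6s$. By (\ref{eq:size}), $n+\sqrt{\kappa n}\le15ns$, and so $t>(n+\sqrt{\kappa n})\Lambda/120$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The argument up to (\ref{eq:key}) needs only $\kappa>1$. Put $u=p_1(1-q^4)$. Then $u\le1/2$ and $u\le4(1-q)/n=4/(n(s+1))$. By independence,
\[
 \E\,q^{4N_t}=(1-u)^t\ge e^{-2ut}\ge e^{-8t/(n(s+1))}.
\]
Now (\ref{eq:key}) and (\ref{eq:size}) give $t>n(s+1)\Lambda/16\ge(n+\sqrt{\kappa n})\Lambda/40$.
\end{proof}

\begin{remark}
The geometric sum in the proof of Proposition~\ref{prop:gap} also shows that $\norm{\vx-\vx^*}^2\ge(q^{2k}-q^{2d})\norm{\vx^*}^2$ on $\gF_k$. So the criterion $\E\norm{\vx_t-\vx^*}^2<(\eps/\Delta)\norm{\vx_0-\vx^*}^2$ implies (\ref{eq:key}) as well, and both theorems hold for it. This recovers the query bound of Theorem 4.4 in \citet{xie}.
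\end{remark}

\section{Conclusion and Future Work}

We have proved the strongly convex PIFO lower bound from three facts: a missing link blocks both oracles, the minimizer is a geometric sequence, and some component is called at most $t/n$ times on average. Like the instance of \citet{xie}, ours is chosen after the sampling distribution. It gives no such bound for algorithms that choose indices from the oracle's answers, which \citet{woodworth} handle in much higher dimension. We have not treated the general convex, average smooth and nonconvex settings of \citet{xie}. Their proofs rest on the same cyclic assignment, so it is natural to try a rare component there too.

\end{document}
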